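# What Preconditioning Can and Cannot Do for ReLU Regression: A Single-Pass Algorithm and a Tight Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In least squares, preconditioning lets single-pass stochastic gradient methods compete with ridge regression. Su, Zou and Wu (2024) asked whether it also helps GLM-tron in ReLU regression. We determine how much it can help.

First, we construct a single-pass preconditioned GLM-tron for any known monotone Lipschitz link, bounded responses, and any feature distribution with a finite second moment. If $D/N$ is the standard dimension-free risk bound of ridge regression, the algorithm has absolute error $O(\sqrt{D/N})$ and stores only $O(D)$ feature vectors in expectation. The rate is minimax optimal for power-law spectra.

Second, for the leaky ReLU with slope $a\ge 0$ in dimension $d$, the same algorithm has squared excess risk $\tilde O(\min\{d/(aN),\sqrt{d/N}\})$. Explicitly regularized least squares attains $\tilde O(d/N)$. Under the hypergraphic planted clique conjecture, we prove that no polynomial-time learner improves our bound by a polynomial factor. A polynomial gap already follows from ordinary planted clique.

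Preconditioning therefore removes the condition number of the data, but no efficient method removes that of the link.

## 1 Introduction

Stochastic gradient descent (SGD) often generalizes without a penalty term. A useful way to measure this implicit regularization is to compare SGD with an explicitly regularized estimator. In least squares, neither SGD nor ridge regression always wins (Zou et al., 2021).

Su, Zou and Wu (2024) trace the failures of SGD to slow progress along small eigendirections of the covariance $\mathbf H$. They propose the preconditioner $(\beta\mathbf H+\mathbf I)^{-1}$, estimated from unlabeled examples, and compare the resulting algorithm with ridge regression. They leave open what preconditioning does for GLM-tron (Kakade et al., 2011), the counterpart of SGD in ReLU regression.

The gap to be closed there is larger. Without symmetry of the features, the classical excess risk bound for GLM-tron decays as $N^{-1/2}$, which gives $N^{-1/4}$ in absolute error. Norm-constrained least squares, a nonconvex problem, attains $N^{-1}$ and $N^{-1/2}$ respectively, up to logarithms. This leads to our central question:

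> *Can preconditioning close the gap between implicit and explicit regularization when the model is nonlinear?*

There are two difficulties. Examples on a flat part of the link add noise but no curvature, and which examples these are depends on the unknown parameter. The preconditioner must therefore be able to discard curvature as well as gain it. A negative answer, in turn, must cover every way of choosing the preconditioner, so it calls for a computational lower bound.

**Our contributions.** The answer is yes in absolute error and no in squared error.

- We give a single-pass algorithm whose absolute error is at most a constant times the square root of the ridge bound, for every monotone Lipschitz link (Theorem 4.1). It needs no symmetry or fourth-moment condition. Its preconditioner has the form $(\beta\boldsymbol\Sigma+\mathbf I)^{-1}$, where $\boldsymbol\Sigma$ is a reweighted covariance of a few stored examples.
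- We show that this rate is minimax optimal, and that batch GLM-tron with any fixed preconditioner can be polynomially worse (Propositions 4.2 and 4.3).
- We determine the best squared excess risk attainable in polynomial time, up to subpolynomial factors, at every polynomial scaling of the dimension and the slope (Theorem 4.4). The lower bound assumes hypergraphic planted clique and covers improper learners. Our algorithm attains it.

**Notation.** We write $\|\mathbf x\|_{\mathbf G}^2=\mathbf x^\top\mathbf G\mathbf x$ and $z_+=\max\{z,0\}$. The projection onto $[-b,b]$ is $\mathrm{clip}_b$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

## 2 Related Work

**Implicit and explicit regularization.** Zou et al. (2021) and Wu et al. (2025) compare gradient methods with ridge regression instance by instance. Su et al. (2024) add preconditioning, and a recent preprint (arXiv:2612.08755) combines a low-rank preconditioner with momentum. All of these concern linear models. Our benchmark is the distribution-free log-determinant bound for online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001).

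**GLM-tron.** Kakade et al. (2011) prove squared error $\tilde O(\|\mathbf w^*\|/\sqrt N)$ for features in the unit ball. Wu et al. (2023) obtain sharp ReLU bounds under symmetry conditions. When the slope of the link is bounded below, Newton-type variants have fast rates that degrade polynomially with that slope (Foster and Rakhlin, 2020). The main novelty of our upper bound is the absolute-error rate, which needs no lower bound on the slope and depends only logarithmically on $\|\mathbf w^*\|$ in finite dimension.

**Rescaling and reweighting.** Noisy halfspace learners have long rescaled the data (Blum et al., 1998) or reweighted it by inverse margins (Chen et al., 2020; Chandrasekaran et al., 2024). We optimize over ellipsoids, in the spirit of the inscribed ellipsoid method (Tarasov et al., 1988) and online variational inference (Chérief-Abdellatif et al., 2019). Keeping every gradient while subsampling the curvature is an idea from sketched online Newton methods (Calandriello et al., 2017).

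**Computational lower bounds.** Hardness results for a single ReLU are known for agnostic or Massart labels (Goel et al., 2021; Diakonikolas et al., 2022). Goel et al. also start from a dense subgraph problem. For purely random noise, the closest result is by Diakonikolas et al. (2023). They show that statistical query and low-degree algorithms need about $\gamma^{-1/2}\epsilon^{-2}$ examples to learn $\gamma$-margin halfspaces. Our bound is a reduction for well-specified regression, and it is tight jointly in dimension, sample size and slope. It uses the least-squares dual certificate of compressed sensing (Fuchs, 2004) and a rejection kernel (Brennan et al., 2018).

## 3 Problem Setup and Preliminaries

We observe $N$ independent copies of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$. Let $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]$.

**Assumption 3.1 (Data).** We have $\operatorname{tr}\mathbf H<\infty$ and $|y|\le1$. Moreover $\mathbb E[y\mid\mathbf x]=\phi(\langle\mathbf w^*,\mathbf x\rangle)$ and $\operatorname{Var}(y\mid\mathbf x)\le\sigma^2$ for some $\sigma\in(0,1]$.

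**Assumption 3.2 (Link).** The link $\phi$ is known. For some $L>0$ and $a\in[0,1]$,
$$aL(z'-z)\le\phi(z')-\phi(z)\le L(z'-z)\qquad\text{for all }z\le z'.$$

The case $a=0$ covers every nondecreasing Lipschitz link. Our main example is the leaky ReLU $\phi_a(z)=\max\{z,az\}$, for which $L=1$. The ReLU is $\phi_0$.

**Risk.** For a predictor $f$, let
$$\mathcal E_q(f)=\mathbb E_{\mathbf x}\,|f(\mathbf x)-\phi(\langle\mathbf w^*,\mathbf x\rangle)|^q .$$
Thus $\mathcal E_1$ is the absolute error and $\mathcal E_2$ is the excess squared risk.

**The ridge benchmark.** For $\lambda>0$, let $D$ be any number with
$$D\ \ge\ 1+\frac{\lambda L^2\|\mathbf w^*\|^2}{\sigma^2}+\log\det\Big(\mathbf I+\frac{N\mathbf H}{\lambda}\Big).\tag{1}$$
For the identity link and $\sigma=1$, the quantity $D/N$ is the standard excess risk bound for online ridge regression. It involves the spectrum of $\mathbf H$ but not $d$.

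**Explicit regularization.** Let $\mathcal P_a(d,N)$ be the set of distributions satisfying Assumption 3.1 with link $\phi_a$, $\sigma=1$, $\|\mathbf x\|\le1$ and $\|\mathbf w^*\|\le N$. On this class, least squares with the clipped link over $\|\mathbf w\|\le N$ satisfies
$$\mathbb E\,\mathcal E_2\lesssim \frac{d\log N}{N}\tag{2}$$
for every $a$, by the standard covering argument (Györfi et al., 2002, Chapter 11).

**Hardness assumption.** Let $\mathcal G_r(m)$ be the $r$-uniform hypergraph on $m$ vertices whose edges appear independently with probability $1/2$.

**Conjecture $\mathrm{HPC}_r$** (Zhang and Xia, 2018; Luo and Zhang, 2020). *Fix $\delta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with error probabilities tending to zero, $\mathcal G_r(m)$ from $\mathcal G_r(m)$ with a clique planted on $\lceil m^{1/2-\delta}\rceil$ uniformly random vertices.*

The case $r=2$ is the planted clique conjecture. A *polynomial-time learner* may be randomized and may output any predictor that can be evaluated in polynomial time.

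## 4 Main Results

**Overview of the results.** We first describe the preconditioner and bound its risk. We then show that the absolute-error bound is statistically optimal and the squared-error bound is computationally optimal. Proofs are in the appendices.

### 4.1 Design of the Precondition Matrix

**Motivation of design.** View $\mathbf G$ as an ellipsoid of plausible parameters around $\mathbf w$. Then $\|\mathbf x\|_{\mathbf G}$ measures the uncertainty in $\langle\mathbf w,\mathbf x\rangle$. Three observations guide the construction.

1. If the GLM-tron direction is divided by $\|\mathbf x\|_{\mathbf G}$, an error of size $e$ yields progress of order $e$ rather than $e^2$.
2. An example justifies shrinking the ellipsoid only if the link varies across its interval of uncertainty.
3. Such an example supports a penalty that grows linearly away from the current prediction. A quadratic penalty would overcharge $\mathbf w^*$ when the link is flat further out.

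**Design of precondition.** Define the smoothed absolute value
$$h(\mu,s)=\max_{|v|\le1}\Big\{v\mu+\frac s2(1-v^2)\Big\}.$$
It equals $(\mu^2+s^2)/(2s)$ if $|\mu|<s$, and $|\mu|$ otherwise. The algorithm keeps a vector $\mathbf g$ and triples $(\mathbf x_i,\mu_i,s_i)$ for $i$ in a set $\mathcal S$. It chooses the iterate and the preconditioner together, by minimizing over $\mathbf w$ and $\mathbf G\succ0$
$$\Psi(\mathbf w,\mathbf G)=\underbrace{\nu\|\mathbf w\|^2+\nu\operatorname{tr}\mathbf G-\log\det(\nu\mathbf G)-d}_{\Omega(\mathbf w,\mathbf G)}+\langle\mathbf g,\mathbf w\rangle+c\sum_{i\in\mathcal S}\frac{h(\langle\mathbf w,\mathbf x_i\rangle-\mu_i,\|\mathbf x_i\|_{\mathbf G})}{s_i}.\tag{3}$$
Since $h$ is jointly convex and nondecreasing in $s$, the function $\Psi$ is convex in $(\mathbf w,\mathbf G^{1/2})$. At its minimizer,
$$\mathbf G=\Big(\nu\mathbf I+\sum_{i\in\mathcal S,\ \mathbf x_i\neq0}\beta_i\mathbf x_i\mathbf x_i^\top\Big)^{-1},\qquad
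\beta_i=\frac{c}{4s_i\|\mathbf x_i\|_{\mathbf G}}\Big(1-\frac{(\langle\mathbf w,\mathbf x_i\rangle-\mu_i)^2}{\|\mathbf x_i\|_{\mathbf G}^2}\Big)_+ .\tag{4}$$
This is the estimated preconditioner of Su et al. with one weight per example. A weight switches off when the iterate moves away from the point where that example was stored.

**Algorithm 1 (Preconditioned GLM-tron, dual averaging form).** The hyperparameters are $\lambda>0$ and $\eta\in(0,1]$. Put
$$c=10^{-6},\qquad \nu=\lambda L^2/\sigma^2,\qquad \gamma=\eta\sigma^2/L.$$
Start from $\mathbf g=\boldsymbol\Delta=\mathbf w=\mathbf 0$, $\mathbf G=\mathbf I/\nu$ and $\mathcal S=\emptyset$. For $t=1,\dots,N$:

1. Set $(\mathbf w_t,\mathbf G_t)=(\mathbf w,\mathbf G)$, $\mu_t=\langle\mathbf w_t,\mathbf x_t\rangle$ and $s_t=\max\{\|\mathbf x_t\|_{\mathbf G_t},\gamma\}$.
2. With $\phi_t^\pm=\phi(\mu_t\pm s_t/80)$, set
$$p_t=\mathrm{clip}_2\Big(\frac{\phi_t^++\phi_t^-}2\Big),\qquad \kappa_t=\min\Big\{\frac{\phi_t^+-\phi_t^-}2,1\Big\},\qquad \eta_t=c(\eta+\kappa_t).$$
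3. Add $\eta_t(p_t-y_t)\mathbf x_t/s_t$ to $\boldsymbol\Delta$.
4. With probability $(\eta+\kappa_t)\kappa_t/2$, add $t$ to $\mathcal S$.
5. If $t$ was added or $\|\boldsymbol\Delta\|_{\mathbf G}>c$, *refresh*: add $\boldsymbol\Delta$ to $\mathbf g$, reset $\boldsymbol\Delta$ to zero, and let $(\mathbf w,\mathbf G)$ minimize (3) to additive accuracy $c^2$.

The output is $\hat f(\mathbf x)=\mathrm{clip}_1(\phi(\langle\mathbf w_t,\mathbf x\rangle))$, for an index $t$ drawn uniformly in advance.

### 4.2 Excess Risk of Preconditioned GLM-tron

**Theorem 4.1 (Ridge-type bound for every monotone link).** *Suppose Assumptions 3.1 and 3.2 hold. Let $\lambda>0$, let $D$ satisfy (1), and set $\eta=\min\{1,\sqrt{D/(\sigma^2N)}\}$. For every $N\ge1$,*
$$\mathbb E\,\mathcal E_1(\hat f)\lesssim\sigma\sqrt{\frac DN}+\frac DN,\qquad\quad
\mathbb E\,\mathcal E_2(\hat f)\lesssim\min\Big\{\frac{D}{aN},\ \sigma\sqrt{\frac DN}+\frac DN\Big\}.$$
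*The expected numbers of stored examples and of refreshes are both $O(D)$.*

A few points are worth noting.

- The algorithm does not use $a$. For the identity link it recovers the ridge bound $D/N$.
- With $K$ stored examples, each round costs $O(d(K+1))$ operations, the cost of applying a rank-$K$ preconditioner. A refresh also solves a convex program whose size depends only on $K$ (Appendix A.3).
- The proof allows each $\mathbf x_t$ to depend on the past. It then bounds the average online error, with $\mathbf H=N^{-1}\sum_t\mathbb E[\mathbf x_t\mathbf x_t^\top]$.

Two cases illustrate the bound. On $\mathcal P_a(d,N)$, the choice $\lambda=N^{-2}$ allows $D\asymp d\log N$. Since errors never exceed $2$,
$$\mathbb E\,\mathcal E_1(\hat f)\lesssim\sqrt{\frac{d\log N}N},\qquad
\mathbb E\,\mathcal E_2(\hat f)\lesssim A\cdot\frac{d\log N}N,\qquad A:=\min\Big\{\frac1a,\sqrt{\frac Nd}\Big\}.\tag{5}$$

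Next let $\mathbf H\preceq\operatorname{diag}(i^{-\alpha})$ with $\alpha>1$, $\|\mathbf w^*\|\le1$ and $L=\sigma=1$. The choice $\lambda=N^{1/(\alpha+1)}$ allows $D\asymp_\alpha N^{1/(\alpha+1)}$. In any dimension, this gives
$$\mathbb E\,\mathcal E_1(\hat f)\lesssim_\alpha N^{-\alpha/(2\alpha+2)}.\tag{6}$$

### 4.3 Effectiveness of Preconditioning in Absolute Error

The following standard argument shows that these absolute-error rates cannot be improved.

**Proposition 4.2 (Minimax lower bound).** *Let $\lambda_1\ge\dots\ge\lambda_d>0$, and let $k\le\min\{d,N\}$ satisfy $k\le NR^2\lambda_k$. For every $a$ and every learner, some instance with link $\phi_a$, $\mathbf H\preceq\operatorname{diag}(\lambda_i)$, $\|\mathbf x\|^2\le k\lambda_k$ and $\|\mathbf w^*\|\le R$ has $\mathbb E\,\mathcal E_1\ge\frac18\sqrt{k/N}$.*

Taking $k=\lfloor N^{1/(\alpha+1)}\rfloor$ shows that (6) is optimal up to a constant when $d\ge k$. Taking $k=d\le N$ and $\lambda_i=1/d$ shows that the first bound in (5) is optimal up to $\sqrt{\log N}$.

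The classical algorithm does not reach these rates with a fixed preconditioner.

**Proposition 4.3 (A fixed preconditioner is not enough).** *For large $N$ there is an instance in $\mathcal P_0(1,N)$ on which the following holds with probability at least $1/5$. For every $G>0$ and every step size $\eta'>0$ with $\eta'G\sum_ix_i^2\le N$, run batch GLM-tron from zero:*
$$w\leftarrow w-\frac{\eta' G}{N}\sum_i\big((wx_i)_+-y_i\big)x_i .$$
*Every iterate, and every average of iterates, has $\mathcal E_1\ge N^{-1/4}/2$.*

On the same instance, Algorithm 1 has error $O(\sqrt{\log N/N})$.

### 4.4 Limits of Preconditioning in Squared Error

The squared-error bound in (5) exceeds (2) by the factor $A$. This factor is the price of efficient computation.

**Theorem 4.4 (Tight computational gap).** *Assume $\mathrm{HPC}_r$ for some $r\ge2$. Fix $\delta\in(0,1)$ and a rational $\theta\in[\frac1{2r+1},1)$. Let $d=\lceil N^\theta\rceil$. Let either $a=0$, or $a=N^{-\omega}$ for a fixed rational $\omega>0$. Then no polynomial-time learner satisfies*
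$$\sup_{\mathcal P_a(d,N)}\mathbb E\,\mathcal E_2\ \le\ A^{\,1-1/r-\delta}\cdot\frac dN\qquad\text{for all large }N.\tag{7}$$
*This remains true when the class is restricted to $\|\mathbf w^*\|\le\sqrt d$. If $a=0$ and $\theta=\frac1{2r+1}$, it remains true under the further restriction $\mathbb E\langle\mathbf v,\mathbf x\rangle^4\le C_r\|\mathbf v\|_{\mathbf H}^4$ for all $\mathbf v$, where $C_r$ depends only on $r$.*

If $\mathrm{HPC}_r$ holds for all $r$, the theorem applies to every rational $\theta\in(0,1)$, with an exponent of $A$ arbitrarily close to one. Up to subpolynomial factors, the optimal rates are then as follows.

| | Absolute error | Squared excess risk |
|---|---|---|
| All learners | $\sqrt{d/N}$ | $d/N$ |
| Polynomial-time learners | $\sqrt{d/N}$ | $\min\{d/(aN),\sqrt{d/N}\}$ |

Algorithm 1 attains both entries of the second row with the same tuning. Ordinary planted clique already forces a gap of $A^{1/2-\delta}$. By Cauchy–Schwarz, the moment restriction in the theorem implies the fourth-moment assumption of Su et al. That assumption therefore does not remove the gap.

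The same reduction shows that absolute error is exactly the boundary.

**Corollary 4.5.** *Assume $\mathrm{HPC}_r$ for all $r$. Fix $q\ge1$, $\delta\in(0,1)$ and a rational $\theta\in(0,1)$, and let $d=\lceil N^\theta\rceil$. No polynomial-time learner has $\mathbb E\,\mathcal E_q\le(d/N)^{1/2+\delta}$ on all of $\mathcal P_0(d,N)$ for all large $N$.*

By (2), least squares has $\mathbb E\,\mathcal E_q=\tilde O((d/N)^{\min\{q,2\}/2})$. So there is a polynomial gap for every $q>1$, and none for $q=1$.

## 5 Discussion

**Conclusion.** A reweighted form of the preconditioner of Su et al. lets a single pass learn any monotone Lipschitz link at the ridge rate in absolute error. In squared error, explicit regularization keeps a polynomial advantage for the ReLU. Under the stated conjectures, no efficient algorithm recovers it.

**Limitation and Future Work.** Responses are bounded, the link is known, and the model is well specified. The hyperparameters depend on an upper bound for (1). We compare with the log-determinant bound for ridge regression, which can exceed its exact risk on a particular instance. Algorithm 1 solves small convex programs, its constants are not practical, and we report no experiments. It is open whether a closed-form recursion achieves Theorem 4.1, and whether planted clique alone gives the full factor $A$.

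## Appendix A. Analysis of Preconditioned GLM-tron

### A.1 Stability of the preconditioner

The key step is to show that $\Psi$ grows around its minimizer in the norm defined by the minimizing $\mathbf G$. We begin with a strengthened form of the convexity of $h$.

**Lemma A.1.** *Let $s_0,s_1>0$. Let $\bar\mu$ and $\bar s$ be the averages of $\mu_0,\mu_1$ and of $s_0,s_1$. Put $\delta_\mu=(\mu_1-\mu_0)/2$ and $\delta_s=(s_1-s_0)/2$. Then*
$$h\Big(\bar\mu,\sqrt{\bar s^2-\delta_s^2/2+\delta_\mu^2/4}\Big)\le\frac{h(\mu_0,s_0)+h(\mu_1,s_1)}2 .$$

*Proof.* By swapping indices, assume $\delta_\mu\ge0$. Put $e=(\delta_\mu-|\delta_s|)_+$, $S=\sqrt{\bar s^2+e^2}$ and $t=e/S$.

We have $e^2\ge\delta_\mu^2/2-\delta_s^2$. Indeed, if $e>0$ the difference is $(\delta_\mu-2|\delta_s|)^2/2$, and otherwise the right side is nonpositive. Hence $e^2\ge e^2/2\ge\delta_\mu^2/4-\delta_s^2/2$. Since $h$ is nondecreasing in its second argument, it suffices to bound $h(\bar\mu,S)$.

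Let $v$ attain the maximum defining $h(\bar\mu,S)$, and put $q=(1-v^2)/2$. Then $q\le1/2$ and $q\le1-|v|$. So we may use $v-tq$ in the definition of $h(\mu_0,s_0)$ and $v+tq$ in that of $h(\mu_1,s_1)$. This gives
$$\frac{h(\mu_0,s_0)+h(\mu_1,s_1)}2\ \ge\ v\bar\mu+tq\,\delta_\mu+\bar s\Big(q-\frac{t^2q^2}2\Big)-vtq\,\delta_s\ \ge\ v\bar\mu+q\Big[\bar s\Big(1-\frac{t^2}4\Big)+te\Big].$$
Finally, $1-t^2/4\ge\sqrt{1-t^2}=\bar s/S$, so the bracket is at least $S$. ∎

**Lemma A.2.** *Let $(\mathbf w_0,\mathbf G_0)$ minimize a function of the form (3) to accuracy $c^2$. For any $(\mathbf w_1,\mathbf G_1)$ and any $\mathbf x\ne0$, put*
$$\rho=\frac{\max\{|\langle\mathbf w_1-\mathbf w_0,\mathbf x\rangle|,\ \|\mathbf x\|_{\mathbf G_0}-\|\mathbf x\|_{\mathbf G_1}\}}{\|\mathbf x\|_{\mathbf G_0}} .$$
*Then $\Psi(\mathbf w_1,\mathbf G_1)-\Psi(\mathbf w_0,\mathbf G_0)\ge\frac1{17}\min\{\rho^2,\rho\}-2c^2$.*

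*Proof.* Denote the two values by $\Psi_0$ and $\Psi_1$. Write $\mathbf G_0=\mathbf U\mathbf U^\top$ and $\mathbf G_1=\mathbf U\boldsymbol\Lambda^2\mathbf U^\top$ with $\boldsymbol\Lambda$ positive diagonal. The geometric mean $\mathbf P=\mathbf U\boldsymbol\Lambda\mathbf U^\top$ satisfies
$$\mathbf P\preceq\tfrac12(\mathbf G_0+\mathbf G_1),\qquad \det\mathbf P=\sqrt{\det\mathbf G_0\det\mathbf G_1},\qquad \|\mathbf z\|_{\mathbf P}^2\le\|\mathbf z\|_{\mathbf G_0}\|\mathbf z\|_{\mathbf G_1}\ \text{ for all }\mathbf z.$$
With $\mathbf v=(\mathbf w_1-\mathbf w_0)/2$, consider the point
$$\bar{\mathbf w}=\tfrac12(\mathbf w_0+\mathbf w_1),\qquad \tilde{\mathbf G}=\tfrac18(\mathbf G_0+\mathbf G_1)+\tfrac34\mathbf P+\tfrac14\mathbf v\mathbf v^\top\succeq\mathbf P .$$

We compare each term of $\Psi$ at this point with its average at the two endpoints.

- The linear term equals its average.
- The term $\|\mathbf w\|^2+\operatorname{tr}\mathbf G$ is at most its average, because $\|\bar{\mathbf w}\|^2+\|\mathbf v\|^2=\frac12(\|\mathbf w_0\|^2+\|\mathbf w_1\|^2)$.
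- For a stored vector $\mathbf z\neq0$, put $s_j=\|\mathbf z\|_{\mathbf G_j}$ and $\delta_\mu=\langle\mathbf v,\mathbf z\rangle$. Then
$$\|\mathbf z\|^2_{\tilde{\mathbf G}}\le\tfrac18(s_0^2+s_1^2)+\tfrac34s_0s_1+\tfrac14\delta_\mu^2=\bar s^2-\delta_s^2/2+\delta_\mu^2/4 .$$
By Lemma A.1, its term is at most its average.

Only the log-determinant remains, and so
$$\Psi_0-c^2\le\Psi(\bar{\mathbf w},\tilde{\mathbf G})\le\frac{\Psi_0+\Psi_1}2-\log\frac{\det\tilde{\mathbf G}}{\det\mathbf P}.$$

Now put $s_j=\|\mathbf x\|_{\mathbf G_j}$ and $\varrho^2=[(s_1-s_0)^2+\langle\mathbf w_1-\mathbf w_0,\mathbf x\rangle^2]/s_0^2$. Then $\varrho\ge\rho$ and $s_1\le(1+\varrho)s_0$. All eigenvalues of $\mathbf P^{-1}\tilde{\mathbf G}$ are at least one, so its determinant is at least its largest eigenvalue. Therefore
$$\frac{\det\tilde{\mathbf G}}{\det\mathbf P}\ \ge\ \frac{\|\mathbf x\|^2_{\tilde{\mathbf G}}}{\|\mathbf x\|^2_{\mathbf P}}\ \ge\ \frac34+\frac{(s_0^2+s_1^2)/8+\langle\mathbf v,\mathbf x\rangle^2/4}{s_0s_1}\ \ge\ 1+\frac{\varrho^2}{16(1+\varrho)}\ \ge\ 1+\frac{\min\{\rho,1\}^2}{32}.$$
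Using $\log(1+u)\ge u/(1+u)$, we obtain
$$\Psi_1-\Psi_0\ge\tfrac2{33}\min\{\rho,1\}^2-2c^2.\tag{8}$$
This proves the claim for $\rho\le1$.

If $\rho>1$, the first term attains the maximum in the definition of $\rho$. Apply (8) at the point a fraction $1/\rho$ along the segment joining the endpoints in the coordinates $(\mathbf w,\mathbf G^{1/2})$. By convexity, $(\Psi_1-\Psi_0)/\rho\ge\frac2{33}-2c^2\ge\frac1{17}$. ∎

Let $I_t$ indicate that round $t$ is stored, and let $Q$ be the number of refreshes. Define the surrogate loss
$$f_t(\mathbf w,\mathbf G)=\eta_t(p_t-y_t)\frac{\langle\mathbf w,\mathbf x_t\rangle-\mu_t}{s_t}+cI_t\,\frac{h(\langle\mathbf w,\mathbf x_t\rangle-\mu_t,\|\mathbf x_t\|_{\mathbf G})}{s_t}.$$

**Lemma A.3.** *On every sample path,*
$$\sum_tf_t(\mathbf w_t,\mathbf G_t)\le\min_{\mathbf w,\mathbf G}\Big\{\Omega+\sum_tf_t\Big\}+300c^2(Q+1).$$

*Proof.* The refreshes split the rounds into at most $Q+1$ epochs. Let $F_j$ be the sum of the $f_t$ in epoch $j$, and put $\Psi^{(j)}=\Omega+\sum_{i<j}F_i$. Up to an additive constant, $\Psi^{(j)}$ has the form (3). Throughout epoch $j$ the algorithm uses a $c^2$-approximate minimizer $(\mathbf w',\mathbf G')$ of $\Psi^{(j)}$.

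Each increment of $\boldsymbol\Delta$ has $\mathbf G'$-norm at most $2c\cdot3$. So $\|\boldsymbol\Delta\|_{\mathbf G'}\le7c$ at the end of the epoch. The function $F_j$ is $\langle\boldsymbol\Delta,\mathbf w-\mathbf w'\rangle$ plus the term of at most one stored example $\mathbf x_t$.

Fix $(\mathbf w,\mathbf G)$. Let $\rho$ be the larger of the values in Lemma A.2 for the directions $\boldsymbol\Delta$ and $\mathbf x_t$, counting an absent or zero direction as $0$. Since $h(\mu,s)\ge s/2=h(0,s)$ and $s_t\ge\|\mathbf x_t\|_{\mathbf G'}$,
$$F_j(\mathbf w',\mathbf G')-F_j(\mathbf w,\mathbf G)\le7c\rho+c\rho/2\le8c\rho .$$
As $8c\le1/17$, we have $8c\rho-\frac1{17}\min\{\rho^2,\rho\}\le272c^2$. Lemma A.2 now gives
$$\min\Psi^{(j+1)}\ge\min\Psi^{(j)}+F_j(\mathbf w',\mathbf G')-300c^2 .$$
Sum over $j$ and use $\min\Omega=0$. ∎

### A.2 From the surrogate to the risk

Put $\theta_0=1/80$ and
$$\phi_t^*=\phi(\langle\mathbf w^*,\mathbf x_t\rangle)\in[-1,1],\qquad u_t=\frac{\langle\mathbf w^*,\mathbf x_t\rangle-\mu_t}{s_t},$$
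$$e_t=|\mathrm{clip}_1(\phi(\mu_t))-\phi_t^*|,\qquad r_t=\frac{\kappa_t}8+\frac12|p_t-\phi_t^*|\max\{|u_t|,\theta_0\}.$$

**Lemma A.4.** *In every round,*
$$\tfrac3{16}\kappa_t-(p_t-\phi^*_t)u_t-\tfrac12\kappa_t|u_t|\ \ge\ r_t,\qquad e_t\le320\,r_t,\qquad a\,e_t^2\le640\,\kappa_tr_t .$$

*Proof.* Drop the index $t$. Let $p^\circ$ and $\kappa^\circ$ be the values of $p$ and $\kappa$ before truncation. Note that $e\le\min\{2,|\phi(\mu)-\phi^*|\}$.

**Case I: $|u|<\theta_0$.** Both $\phi^*$ and $\phi(\mu)$ lie in $[\phi^-,\phi^+]$. Hence $e\le2\kappa$ and $|p-\phi^*|\le\min\{\kappa^\circ,3\}\le3\kappa$. The left side of the first claim is at least
$$\big(\tfrac3{16}-\tfrac72\theta_0\big)\kappa=\big(\tfrac18+\tfrac32\theta_0\big)\kappa\ge r.$$
The other two claims follow from $e\le 2\kappa$ and $\kappa\le8r$.

**Case II: $|u|\ge\theta_0$.** By monotonicity, $(p^\circ-\phi^*)u\le0$ and $|p^\circ-\phi^*|\ge\kappa^\circ$. Clipping to $[-2,2]$ preserves the sign of $p^\circ-\phi^*$, and
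$$|p-\phi^*|\ge\min\{|p^\circ-\phi^*|,1\}\ge\kappa .$$
So the left side of the first claim is at least $\frac3{16}\kappa+\frac12|p-\phi^*||u|\ge r$.

Next, $|\phi(\mu)-\phi^*|\le|p^\circ-\phi^*|+\kappa^\circ\le2|p^\circ-\phi^*|$. Hence $e\le2|p-\phi^*|\le320r$.

Finally, $e\le\min\{2,Ls|u|\}$ and $\kappa^\circ\ge aL\theta_0s$, so $ae\le2\kappa|u|/\theta_0$. Multiplying by $e\le2|p-\phi^*|$ gives $ae^2\le8\kappa r/\theta_0$. ∎

**Proof of Theorem 4.1.** Let $\mathbb E_t$ denote expectation given the past and $\mathbf x_t$. Then $\mathbb E_ty_t=\phi_t^*$ and $\mathbb E_t[cI_t]=\eta_t\kappa_t/2$. We will bound
$$W=\mathbb E\sum_t\eta_tr_t .$$

Each $f_i$ is $(7c\|\mathbf x_i\|/\gamma)$-Lipschitz in $\mathbf w$. Comparing $\mathbf w_t$ with $\mathbf 0$ in (3) therefore gives
$$\|\mathbf w_t\|\le \frac c{\sqrt\nu}+\frac{7c}{\nu\gamma}\sum_{i<t}\|\mathbf x_i\|.\tag{9}$$
So $u_t$ is integrable and $W$ is finite.

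**The algorithm's surrogate loss.** We have $f_t(\mathbf w_t,\mathbf G_t)=cI_t\|\mathbf x_t\|_{\mathbf G_t}/(2s_t)$. Its conditional mean is $\eta_t\kappa_t/4$ unless $\|\mathbf x_t\|_{\mathbf G_t}<\gamma$. In that case $\kappa_t\le L\gamma=\eta\sigma^2$ and $\eta_t\le2c\eta$. Thus in all cases
$$\mathbb E_tf_t(\mathbf w_t,\mathbf G_t)\ge\tfrac14\eta_t\kappa_t-\tfrac12c\eta^2\sigma^2.\tag{10}$$

**The comparator's surrogate loss.** Use $h(\mu,s)\le|\mu|+s/2$ and $z/2\le\frac18+z^2/2$. With $\mathbf V=\sum_tcI_t\mathbf x_t\mathbf x_t^\top/(2s_t^2)$, these give
$$\sum_tf_t(\mathbf w^*,\mathbf G)\le\sum_t\Big[\eta_t(p_t-y_t)u_t+cI_t\big(|u_t|+\tfrac18\big)\Big]+\operatorname{tr}(\mathbf V\mathbf G).$$
For $\mathbf G=(\nu\mathbf I+\mathbf V)^{-1}$,
$$\Omega(\mathbf w^*,\mathbf G)+\operatorname{tr}(\mathbf V\mathbf G)=\nu\|\mathbf w^*\|^2+\log\det(\mathbf I+\mathbf V/\nu).$$
Since $\kappa_t/s_t\le L$ and $\eta/s_t\le L/\sigma^2$, we have $\mathbb E_t[cI_t/s_t^2]\le cL^2/\sigma^2$. Hence $\mathbb E\mathbf V/\nu\preceq N\mathbf H/\lambda$. By concavity of $\log\det$, the last display has expectation at most $D-1$.

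Take expectations in Lemma A.3, and apply (10) and the first claim of Lemma A.4. This gives
$$W\le D-1+\tfrac12c\eta^2\sigma^2N+300c^2(\mathbb EQ+1).\tag{11}$$

**The number of refreshes.** Since $\kappa_t\le8r_t$,
$$\mathbb E|\mathcal S|=\frac1{2c}\,\mathbb E\sum_t\eta_t\kappa_t\le\frac{4W}c.$$
Any other refresh has $\|\boldsymbol\Delta\|_{\mathbf G}>c$. Within an epoch, split $\boldsymbol\Delta=\boldsymbol\Delta^{\rm bias}+\boldsymbol\Delta^{\rm var}$ according to $p_t-y_t=(p_t-\phi_t^*)+(\phi^*_t-y_t)$. Then
$$\mathbf 1\{\|\boldsymbol\Delta\|_{\mathbf G}>c\}\le\frac2c\|\boldsymbol\Delta^{\rm bias}\|_{\mathbf G}+\frac4{c^2}\|\boldsymbol\Delta^{\rm var}\|^2_{\mathbf G}.$$

We sum this over the ends of all epochs. The bias norms total at most $\sum_t\eta_t|p_t-\phi_t^*|$, whose expectation is at most $160W$.

The total of the squared variance norms is the sum of their one-round increments. Within an epoch $\mathbf G$ is fixed, so the cross term in each increment has conditional mean zero. The expected total is therefore at most
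$$\mathbb E\sum_t\eta_t^2\sigma^2\le2c^2\eta^2\sigma^2N+2c^2\,\mathbb E\sum_t\kappa_t^2\le2c^2\eta^2\sigma^2N+16cW,$$
where we used $c\kappa_t^2\le8\eta_tr_t$. Altogether,
$$\mathbb EQ\le388\,W/c+8\eta^2\sigma^2N.\tag{12}$$

**Conclusion.** Substitute (12) into (11). Since $300\cdot388\,c<1/2$ and $\eta^2\sigma^2N\le D$, we get $W\le4D$. It follows that $\mathbb E|\mathcal S|\le\mathbb EQ\lesssim D$.

We have both $\eta_t\ge c\eta$ and $\eta_t\ge c\kappa_t$. The last two claims of Lemma A.4 therefore yield
$$\mathbb E\sum_te_t\lesssim D/\eta\le D+\sigma\sqrt{DN},\qquad a\,\mathbb E\sum_te_t^2\lesssim D .$$
Because $\mathbf x_t$ is independent of $\mathbf w_t$, we have $\mathbb E\,\mathcal E_q(\hat f)=N^{-1}\mathbb E\sum_te_t^q$. Together with $e_t^2\le2e_t$, this proves the theorem. ∎

### A.3 Implementation

Let $\mathcal V$ be the span of the $K$ stored vectors. Deleting the off-diagonal blocks of $\mathbf G$ with respect to $\mathcal V\oplus\mathcal V^\perp$ preserves the trace and the stored terms. By Fischer's inequality, it does not decrease the determinant. So (3) separates over the two subspaces.

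On $\mathcal V^\perp$ the solution is $\mathbf G=\mathbf I/\nu$, with $\mathbf w$ the projection of $-\mathbf g/(2\nu)$. Given an orthonormal basis of $\mathcal V$, storing or applying $\mathbf G$ costs $O(d(K+1))$.

On $\mathcal V$ we have a convex program in $O(K^2)$ variables. At its minimizer, (9) bounds $\mathbf w$, and (4) gives $\mathbf G\preceq\mathbf I/\nu$ and
$$\|\mathbf G^{-1}\|\le\nu+\frac{c}{4\gamma}\,\|\mathbf G^{-1}\|^{1/2}\sum_{i\in\mathcal S}\|\mathbf x_i\| .$$
So $\|\mathbf w\|$, $\|\mathbf G\|$ and $\|\mathbf G^{-1}\|$ are polynomially bounded. The ellipsoid method then reaches accuracy $c^2$ in time polynomial in $K$ and the logarithms of the problem parameters.

## Appendix B. Lower Bounds in Absolute Error

Write $\mathrm{Rad}(\tau)$ for the law on $\{\pm1\}$ with mean $\tau$. We use the bound $\mathrm{KL}(\mathrm{Rad}(\tau)\,\|\,\mathrm{Rad}(0))\le\tau^2$.

**Proof of Proposition 4.2.** Let $\mathbf x$ be uniform on $\{\sqrt{k\lambda_k}\,\mathbf e_i:i\le k\}$, and put $\tau=\frac12\sqrt{k/N}$. Give each of these points the label law $\mathrm{Rad}(0)$ or $\mathrm{Rad}(\tau)$. Each of the $2^k$ choices is realized by a parameter with $\|\mathbf w^*\|^2\le\tau^2/\lambda_k\le R^2$.

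If two choices differ at one point, their sample laws have KL divergence at most $(N/k)\tau^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So the expected error at that point, averaged over the two choices, is at least $\tau/4$. Averaging over all points and choices, as in Assouad's lemma, proves the claim. ∎

**Proof of Proposition 4.3.** Let $x$ be uniform on $\{N^{-1/4},-1\}$, let $w^*=1$, and let $y\sim\mathrm{Rad}(x_+)$. The sum $Z=\sum_iy_ix_i$ has mean $\sqrt N/2$ and variance $(1/2+o(1))N$, and its summands are bounded. By the central limit theorem, $\Pr(Z<0)\to\Pr(\mathcal N(0,1)<-1/\sqrt2)>1/5$.

Suppose $Z<0$, and let $n_-$ be the number of negative $x_i$. From any $w\le0$, the next iterate is
$$(1-\eta'Gn_-/N)\,w+\eta'GZ/N\le0 .$$
So all iterates and their averages are nonpositive. They predict $0$ at $x=N^{-1/4}$, a point of probability $1/2$. ∎

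## Appendix C. Analysis of the Computational Gap

We encode each hyperedge as a feature vector, so that one neuron is positive exactly on the edges of a clique. A random projection reduces the dimension, and a direct sum then reaches any prescribed dimension.

In this appendix, constants may depend on $r,\theta,\omega,\delta$, and limits are taken as $m\to\infty$. Sampling probabilities are computed to polynomially many bits, which changes total variation distances by $o(1)$.

**Parameters.** Given $m$, let $N$ be the least integer with $A\ge m^{r/2}$. Since $A$ is of the order of a fixed positive power of $N$, we have $A\asymp m^{r/2}$ and $N\le\operatorname{poly}(m)$. Put
$$k=\lceil m^{1/2-\delta/4}\rceil,\quad M=\binom mr,\quad d_0=\lfloor\sqrt m\rfloor,\quad J=\Big\lfloor\frac d{d_0}\Big\rfloor,\quad T=\frac N{JM},\quad \tau=\frac1{\sqrt T\log^2m}.$$
The condition $\theta\ge1/(2r+1)$ gives $A\le\sqrt{N/d}\le d^r$. So $d\ge\sqrt m$ and $J\ge1$. Since $M\le m^r\le A^2$,
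$$a^2M\le1,\qquad 1\le T\le\frac{2Nd_0}{dM}.\tag{13}$$

**Features.** Draw independent uniform vectors $\mathbf b_1,\dots,\mathbf b_m\in\{\pm1\}^{d_0-1}$, and put $\ell=r\lceil\sqrt{d_0}\rceil$. Select $J$ disjoint blocks of $d_0$ coordinates in $\mathbb R^d$. For $j\le J$ and an $r$-subset $e\subset[m]$, let $\mathbf x_{j,e}$ equal
$$\ell^{-1}\Big(\sum_{i\in e}\mathbf b_i,\ 1\Big)$$
on block $j$ and zero elsewhere. Then $\|\mathbf x_{j,e}\|\le1$. The feature distribution is obtained by drawing $(j,e)$ uniformly.

**Lemma C.1 (One neuron encodes the cliques).** *Let $S_1,\dots,S_J$ be independent uniform $k$-subsets of $[m]$, independent of the $\mathbf b_i$. With probability $1-o(1)$ there is a vector $\mathbf w^*$ with $\|\mathbf w^*\|\le\sqrt d$ such that*
$$\langle\mathbf w^*,\mathbf x_{j,e}\rangle=\tau\ \text{ if }e\subset S_j,\qquad \langle\mathbf w^*,\mathbf x_{j,e}\rangle\in[-3r\tau,0]\ \text{ otherwise}.$$
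*Block $j$ of $\mathbf w^*$ can be computed in polynomial time from $S_j$ and the $\mathbf b_i$. With probability $1-o(1)$, also $\mathbb E\langle\mathbf v,\mathbf x\rangle^4\le C'_rJ\|\mathbf v\|_{\mathbf H}^4$ for all $\mathbf v$, where $C_r'$ depends only on $r$.*

*Proof.* Let $\mathbf B_j$ have rows $\mathbf b_i$ for $i\in S_j$. An $n\times n'$ random sign matrix with $n\ge n'$ has all singular values in $\sqrt n\pm C(\sqrt{n'}+t)$, with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Since $k=o(d_0)$, we have $\mathbf B_j\mathbf B_j^\top\succeq(d_0/2)\mathbf I$ except with probability $2e^{-k}$.

Put $\mathbf u_j=\mathbf B_j^\top(\mathbf B_j\mathbf B_j^\top)^{-1}\mathbf 1$. Then $\langle\mathbf u_j,\mathbf b_i\rangle=1$ for $i\in S_j$, and $\|\mathbf u_j\|^2\le2k/d_0$. For $i\notin S_j$, the vector $\mathbf b_i$ is independent of $\mathbf u_j$. By Hoeffding's inequality, $|\langle\mathbf u_j,\mathbf b_i\rangle|\le1/2$ except with probability $2e^{-d_0/(16k)}$. A union bound covers the polynomially many pairs $(i,j)$.

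Let block $j$ of $\mathbf w^*$ be $2\tau\ell\,(\mathbf u_j,\frac12-r)$. Then
$$\langle\mathbf w^*,\mathbf x_{j,e}\rangle=2\tau\Big(\sum_{i\in e}\langle\mathbf u_j,\mathbf b_i\rangle-r+\tfrac12\Big),$$
which has the stated values. Also $\|\mathbf w^*\|^2\lesssim J\tau^2d_0=o(d)$.

For the moment bound, the sub-Gaussian Chevet inequality (Vershynin, 2018, Theorem 8.7.1) gives
$$\mathbb E\sup_{\|\mathbf v\|=1}\Big(\sum_i\langle\mathbf v,\mathbf b_i\rangle^4\Big)^{1/4}\lesssim\sqrt{d_0}+m^{1/4}\lesssim m^{1/4}.$$
The supremum is a convex $1$-Lipschitz function of the signs. By Talagrand's concentration inequality, it is $O(m^{1/4})$ with probability $1-o(1)$. The singular value bound, together with $\mathbb E\|m^{-1}\sum_i\mathbf b_i\|^2\le d_0/m$, shows that with probability $1-o(1)$ the empirical variance of $\langle\mathbf v,\mathbf b_i\rangle$ is at least $\|\mathbf v\|^2/2$ for all $\mathbf v$.

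Now let $e$ be uniform and $Z=\sum_{i\in e}\langle\mathbf v,\mathbf b_i\rangle+v_0$. The triangle inequality gives $\|Z-\mathbb EZ\|_{L^4}\lesssim r\|\mathbf v\|$. The variance formula for sampling without replacement gives $\operatorname{Var}Z\ge r\frac{m-r}{m-1}\|\mathbf v\|^2/2$. Hence $\mathbb EZ^4\le C_r'(\mathbb EZ^2)^2$ within each block. Mixing $J$ blocks multiplies this constant by at most $J$. ∎

**Lemma C.2 (From an edge to labels).** *Let $n\le T\log m$. There is a polynomial-time randomized map from $\{0,1\}$ to $\{\pm1\}^n$ with two properties. It sends a fair bit to $\mathrm{Rad}(0)^{\otimes n}$. It sends the bit $1$ to a law within total variation $e^{-\Omega(\log^3m)}$ of $\mathrm{Rad}(\tau)^{\otimes n}$.*

*Proof.* Let $P=\mathrm{Rad}(\tau)^{\otimes n}$ and $P_0=\mathrm{Rad}(0)^{\otimes n}$. Then $dP/dP_0\le\exp(\tau\sum_iy_i)$ and $n\tau^2\le\log^{-3}m$. By Hoeffding's inequality, the event $dP/dP_0>3/2$ has $P$-probability $e^{-\Omega(\log^3m)}$.

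Let $P'$ be $P$ conditioned on the complement of this event. For large $m$ we have $P'\le2P_0$. On input $1$, sample from $P'$. On input $0$, sample from $2P_0-P'$. Both laws are exchangeable, so one can first sample the number of positive signs and then their positions. ∎

**Proof of Theorem 4.4.** Suppose a learner satisfies (7). We build a test for $\mathrm{HPC}_r$ with clique size $k$.

**The test.**

1. Draw the $\mathbf b_i$ and a uniform block $j^*$. For each $j\ne j^*$, draw $S_j$ and compute block $j$ of $\mathbf w^*$. Declare "not planted" if this construction fails.
2. Draw $N$ independent uniform pairs $(j,e)$. Declare "not planted" if some $(j^*,e)$ occurs more than $T\log m$ times.
3. Label each example with $j\ne j^*$ by a draw from $\mathrm{Rad}(\phi_a(\langle\mathbf w^*,\mathbf x_{j,e}\rangle))$. Label all occurrences of $(j^*,e)$ by applying Lemma C.2 to the indicator that $e$ is an edge of the input.
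4. Run the learner to obtain $f$. Let $E'=\{e:f(\mathbf x_{j^*,e})>\tau/2\}$. Let $S'$ be the set of vertices lying in at least $\frac12\binom{k-1}{r-1}$ members of $E'$.
5. Declare "planted" exactly when $|S'|\ge k/2$ and the input has edge density at least $3/4$ on $S'$.

The test runs in time polynomial in $m$.

**Case I: no clique is planted.** By Hoeffding's inequality and a union bound, the probability that any set passes step 5 is at most
$$\sum_{i\ge k/2}m^i\exp\Big(-\tfrac18\tbinom ir\Big)=o(1).$$

**Case II: a clique is planted.** Call the clique $S_{j^*}$. The sets $S_1,\dots,S_J$ are then independent, uniform, and independent of $j^*$ and the $\mathbf b_i$. We condition on the event of Lemma C.1, which does not involve $j^*$.

Consider the *ideal experiment*, in which the labels in all blocks are drawn independently from $\mathrm{Rad}(\phi_a(\langle\mathbf w^*,\mathbf x\rangle))$. It differs from the test in three ways.

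- The test may stop in step 2. Each count is binomial with mean $T\ge1$, so this has probability at most $M(\mathrm e/\log m)^{T\log m}=o(1)$.
- The labels on clique edges of block $j^*$ are approximate. By Lemma C.2, the total variation error is at most $Me^{-\Omega(\log^3m)}=o(1)$.
- The other labels in block $j^*$ have mean $0$ in the test, and mean in $[-3ra\tau,0]$ in the ideal experiment. The block receives $MT$ examples in expectation. By (13), the KL divergence is at most $9r^2a^2\tau^2MT\le9r^2/\log^4m=o(1)$.

So the joint laws of the $\mathbf b_i$, the $S_j$, $j^*$ and the sample differ by $o(1)$ in total variation.

In the ideal experiment, the learner sees $N$ independent examples from a member of $\mathcal P_a(d,N)$. That member and the output $f$ are jointly independent of $j^*$. So the mean squared error on block $j^*$ has expectation $\mathbb E\,\mathcal E_2(f)$, which is at most $A^{1-1/r-\delta}d/N$. On the other hand, (13) gives
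$$\tau^2\Big(\frac km\Big)^r\ \gtrsim\ \frac dN\cdot\frac{k^r}{\sqrt m\,\log^4m}\ \gtrsim\ \frac dN\cdot\frac{A^{1-1/r-\delta/2}}{\log^4m}.$$
By Markov's inequality, the mean squared error on block $j^*$ is $o(\tau^2(k/m)^r)$ with probability $1-o(1)$. The same then holds in the test.

The true mean is $\tau$ on clique edges and nonpositive elsewhere. So each edge misclassified by $E'$ has error at least $\tau/2$, and there are $o(k^r)$ such edges. Each vertex of $S'\triangle S_{j^*}$ lies in at least $\frac12\binom{k-1}{r-1}$ of them. Hence $|S'\triangle S_{j^*}|=o(k)$. The set $S'$ therefore has size $(1+o(1))k$ and density $1-o(1)$, and the test declares "planted".

Both error probabilities tend to zero, which contradicts $\mathrm{HPC}_r$.

The instances used have $\|\mathbf w^*\|\le\sqrt d$. If $a=0$ and $\theta=1/(2r+1)$, then $A\asymp d^r$. In that case $d\asymp\sqrt m$ and $J$ is bounded in terms of $r$, so Lemma C.1 gives the fourth-moment restriction. ∎

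**Proof of Corollary 4.5.** Choose $r$ with $\theta\ge1/(2r+1)$ and $q/(4r)\le\delta/4$, and use the same test with $a=0$. The argument in Case II needs only $\mathbb E\,\mathcal E_q=o(\tau^q(k/m)^r)$.

Here $N/d=A^2\asymp m^r$, so $T\lesssim\sqrt m$ by (13). Therefore
$$\tau^q\Big(\frac km\Big)^r\ \gtrsim\ \frac{(d/N)^{1/2+\delta/4+q/(4r)}}{\log^{2q}m}\ \ge\ \frac{(d/N)^{1/2+\delta/2}}{\log^{2q}m},$$
with a constant that also depends on $q$. The assumed risk $(d/N)^{1/2+\delta}$ is of smaller order, which again contradicts $\mathrm{HPC}_r$. ∎
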